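# Type-Composition Games Simulate Local Search with Polynomial Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a type-composition game, each player picks one of its admissible actions and cares about the share of its own type there. Alimi et al. recently found an entropy potential for these games. It yields an exact pure Nash equilibrium by a sequential process whose running time is polynomial in the number $n$ of players.

We show that both features of this algorithm are inherent, under complexity assumptions. Every local search problem with circuit size $s$ and integer objective range $W$ reduces to a game with $(sW)^{O(1)}$ players, of which only $s^{O(1)}$ have more than one action. This holds for homophilic players of two types and for diversity-seeking players of ten types. In both cases, finding an exact equilibrium is P-complete under NC reductions if all players are listed. It is PLS-complete if the players without a choice are counted in binary. In the latter encoding, the dependence on $n$ can be made subpolynomial if and only if the dependence on $W$ can be made subpolynomial for all of local search.

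## 1 Introduction

A potential function proves that a game has a *pure Nash equilibrium* (PNE), and it also supplies an algorithm: let players improve until nobody can. It does not tell us whether the game has further structure that a better algorithm could exploit. General congestion games can encode arbitrary local search problems [5]. If every player picks a single resource, however, they are easy, no matter how large the numbers in the input are [8].

In *Type-Composition Games*, introduced by Alimi et al. [1], players also pick a single action. They evaluate it by the share of their own type among its users. The entropy potential of [1] shows that improving moves reach a PNE within $O(n^3\log q)$ steps, for $n$ players of $q$ types.

This bound counts players who never move. In school choice or residential choice, a few newcomers may face a large settled population that is described by a table of head counts. For such inputs, the bound is only pseudo-polynomial. One may hope for more, particularly for two homophilic types. If these players ignore their own effect on the action they join, then a greedy algorithm finds an equilibrium from the head counts alone [6]. In a large population, that effect is tiny.

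In this paper, we show that this tiny effect suffices to simulate every local search problem. The size of the population plays the role of the range of the objective function.

### 1.1 Related Work

The closest work is [1]. Its model contains the *Bakers and Millers Game*, which has two diversity-seeking types, and the *Resource Selection Game with Homophilic Agents* with threshold $\tau=1$. Krogmann et al. [11] solve the former with a flow algorithm when only one type has restricted locations. Gadea Harder et al. [6] introduce the latter and give the greedy algorithm mentioned above. Participation costs are studied in [2]. Players who cannot move also appear, as stubborn agents, in Schelling games on graphs [4]. We know of no earlier hardness result for finding an arbitrary PNE of a type-composition game.

The class PLS is due to Johnson et al. [9]. Complete problems include finding equilibria in congestion games [3, 5] and in symmetric additively separable hedonic games [7]. Schäffer and Yannakakis [14] show that several local search problems are PLS-complete with weights and P-complete without them. All these reductions may choose cost functions or pairwise weights, whereas our players are unweighted and their utility function is prescribed.

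We borrow several ideas from this literature. Checking a candidate solution in a separate copy of a circuit, with incentives on widely separated scales, goes back to Krentel [10] and to [14]. Skopalik and Vöcking [15] use locking and resetting in congestion games. It is also known that local search stays PLS-complete for very shallow circuits [18]. We prove the simple version of this fact that we need.

### 1.2 Our Contribution

Our main result, Theorem 1, reduces local search to finding an exact PNE. The number of players is polynomial in the size of the instance and the range of its objective. The theorem covers homophilic players of two types, which is the smallest nontrivial number, and diversity-seeking players of ten types. For both classes, we obtain three limits on improving the algorithm of [1].

- If immobile players are counted in binary, the problem is PLS-complete.
- In that encoding, even a subpolynomial dependence on $n$ would speed up all of local search, and conversely.
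- If all players are listed, there is no NC algorithm unless $\mathrm{NC}=\mathrm{P}$.

The main gadget is a *latch*. It lets very weak incentives trigger a strong one, but only if they present a valid witness. Our games use player-specific action sets, and our results do not cover the Bakers and Millers Game.

## 2 Type-Composition Games and Local Search

**Players and Actions.** There are $n$ players, each of one of $q$ types. Player $i$ chooses an action from a set $A_i$. In a profile $\mathbf s$, action $x$ has $n_x$ users, of which $n_x^t$ have type $t$. The *share* of type $t$ at $x$ is $n_x^t/n_x$.

**Utilities and Equilibria.** A player of type $t$ at $x$ has type-balance $n_x/n_x^t$. In a *minimizing* (homophilic) game, all players want a small type-balance, that is, a large share. In a *maximizing* (diversity-seeking) game, they want a small share. A PNE is a profile in which no player strictly gains by changing its action.

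We use the following result of [1]. If a move changes the mover's type-balance from $a$ to $a'$, then
$$\Phi=\sum_x \ln\frac{n_x!}{\prod_t n_x^t!}$$
changes by $\ln a'-\ln a$. In particular, a PNE always exists.

**Encodings.** A player is *fixed* if it has one action, and *mobile* otherwise. The *explicit encoding* lists all players. The *compact encoding* lists the mobile players and gives, in binary, the number of fixed players of each type at each action.

**Local Search.** An instance consists of two Boolean circuits of total size $s\ge2$, counting inputs and outputs. Circuit $S$ maps bit strings to bit strings of the same length. Circuit $F$ maps them to $\{0,\dots,W-1\}$, where $W\le 2^s$ is the *range*. A *solution* is a string $y$ with $F(S(y))\le F(y)$. This is the standard PLS-complete problem [9].

## 3 The Range-Preserving Reduction

**Theorem 1.** *Consider either minimizing games with two types or maximizing games with ten types. Given a local search instance of size $s$ and range $W$, one can construct in polynomial time the compact encoding of such a game with the following properties.*

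1. *It has $s^{O(1)}$ actions and mobile players, and each player has at most four actions.*
2. *It has $n\le (sW)^{O(1)}$ players in total.*
3. *From any PNE, a solution of the instance can be computed in polynomial time.*

We first replace shares by linear functions and reduce local search to a system of latches. We then build the latches for each class of games.

### 3.1 Linear Levels

Let $m_x$ be the number of mobile players at $x$, and let $m_x^t$ be the number of those of type $t$. Given parameters $K$, $u_x>0$ and $\theta_{x,t}$, the *level* of a type $t<q$ at $x$ is
$$h_x^t=\theta_{x,t}+u_x\bigl(Km_x^t-(m_x-m_x^t)\bigr).$$

**Lemma 2.** *Fix $q\ge 2$. Let $K\ge q$, $u_x\ge1$ and $\theta_{x,t}$ be integers. Let $H$ bound $K+1$, all $u_x$, all $|\theta_{x,t}|$ and the number of mobile players. In polynomial time, one can choose numbers of fixed players, $H^{O(1)}$ per action, such that the following holds for all $t<q$. Whenever $h_x^t(\mathbf s)<h_y^t(\mathbf s')$, the share of $t$ at $x$ in $\mathbf s$ is smaller than its share at $y$ in $\mathbf s'$.*

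*Proof.* Put $J=K+1$, $Q_t=8t\,q!\,H^2$ and $P_t=JQ_t+1$ for $t<q$. The $P_t$ are pairwise coprime. Indeed, a common prime factor of $P_t$ and $P_{t'}$ cannot divide $8J\,q!\,H^2$. It would therefore divide $t-t'$, which divides $q!$.

Let $P=\prod_tP_t$, $\Lambda=100H^4P$ and $\alpha_{x,t}=\lfloor Q_t\theta_{x,t}/u_x\rfloor$. By the Chinese remainder theorem, there is an integer $N_x$ with $|N_x-\Lambda/u_x|\le P$ and $N_x\equiv J\alpha_{x,t}\pmod{P_t}$ for all $t<q$. Place $N_x$ fixed players at $x$. Of these,
$$a_{x,t}=\frac{\alpha_{x,t}+Q_tN_x}{P_t}$$
have type $t<q$, and the rest have type $q$. The number $a_{x,t}$ is an integer because $JQ_t\equiv-1\pmod{P_t}$. Since $|\alpha_{x,t}|\le 2Q_tH$ and $N_x\ge 99H^3$, we have $0<a_{x,t}\le (N_x+2H)/J$. Hence $\sum_{t<q}a_{x,t}\le N_x$.

The share $\sigma=(a_{x,t}+m_x^t)/(N_x+m_x)$ satisfies
$$\Lambda\,\frac{P_t\sigma-Q_t}{Q_t}
=\left[u_x\left(\frac{\alpha_{x,t}+m_x^t}{Q_t}+Jm_x^t-m_x\right)\right]\cdot\frac{\Lambda}{u_x(N_x+m_x)}.$$
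The first factor is within $H^2/Q_t\le 1/8$ of $h_x^t$, and its absolute value is at most $3H^3$. Since $|u_x(N_x+m_x)-\Lambda|\le 2HP$, the second factor is within $1/(25H^3)$ of $1$. So the left side is at distance less than $1/2$ from the integer $h_x^t$. It is also an increasing function of $\sigma$ that does not depend on $x$. The claim follows. ∎

We may use rational $u_x$ and $\theta_{x,t}$ and clear denominators at the end. A player *sees* at an action the level that the action would have if the player chose it and everybody else stayed. In the rest of this section, an *equilibrium* is a profile in which no mobile player sees a level that it strictly prefers to its current one. By Lemma 2, every PNE of the games we construct is an equilibrium in this sense.

### 3.2 Latches

Call a function *shallow* if each output bit is given by a Boolean formula of fan-in two and depth $O(\log s)$. A *shallow instance* consists of a shallow test for *valid* states, a valid state $z_0$, and shallow functions $\mathrm{val}$ and $\mathrm{next}$. The function $\mathrm{next}$ must preserve validity. A solution is a valid state $z$ with $\mathrm{val}(\mathrm{next}(z))\le \mathrm{val}(z)$.

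**Lemma 3.** *Every local search instance reduces in polynomial time to a shallow instance whose values are nonnegative integers of size $O(sW)$.*

*Proof.* Order the $g\le s$ gates of $F\circ S$ topologically. A state consists of a string $y$, values for the gates of $F$, a counter $c\le g$, and values for the gates of $F\circ S$. It is valid if, on input $y$, the first list and the first $c$ entries of the second list are correct. Its value is $GF(y)+c$, where $G$ is the least power of two above $g$ and $F(y)$ is read from the first list.

If $c<g$, then $\mathrm{next}$ evaluates one more gate and increments $c$. If $c=g$, it replaces $y$ by $S(y)$, copies the gate values of $F$ on $S(y)$ from the second list, and resets $c$ to $0$. All these functions are shallow, and evaluating $F$ once gives $z_0$. In a solution, $c=g$ and $F(S(y))\le F(y)$. ∎

Let $\varphi$ be a CNF formula with at most three literals per clause. Its variables are *external* or *internal*, and each internal variable occurs at most three times. Two occurrences *conflict* if they are opposite literals of an internal variable. Each internal variable thus gives at most two conflicting pairs.

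A *bit* is a $0/1$-valued function of the profile. A *latch* for $\varphi$ takes as input one bit for each external variable and a *request bit* for each occurrence. It has an output bit $\ell$, and a *read bit* $\rho_a$ for each occurrence $a$ of an internal variable. The *displayed assignment* makes an internal variable true if and only if $\rho_a=1$ for one of its positive occurrences. In every equilibrium, and with the given external values, a latch must satisfy two conditions.

- **(L1)** If $\ell=1$ and nothing is requested, the displayed assignment satisfies $\varphi$.
- **(L2)** If the requested occurrences are exactly the true occurrences of a satisfying assignment, then $\ell=1$.

**The System of Latches.** Let $B$ be the least power of two with $B\ge s$. Write values with $\mu$ digits in base $B$, most significant first, so that $B^\mu=O(s^2W)$. There is a latch $(j,t)$ for each *stage* $1\le j\le\mu$ and each $1\le t<B$. Let $d_j$ be the largest $t$ with $\ell_{j,t}=1$, or $0$ if there is none. Latch $(j,t)$ checks the statement
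$$z\text{ is valid and }\mathrm{val}(z)\ge (d_1,\dots,d_{j-1},t,0,\dots,0)_B. \tag{1}$$
This is a shallow function of $z$ and of the outputs of earlier stages. Those outputs are the external variables.

To obtain its formula $\varphi_{j,t}$, introduce a variable for each subformula [17]. Then replace each internal variable by one copy per occurrence, joined in a cycle of implications [16]. Finally, add unit clauses on fresh variables until the number of clauses is a power of four and at least four. Every satisfying assignment encodes a state with property (1). Every such state has a *canonical* satisfying assignment, which is a shallow function of the state and the external values.

**The Requests.** Let $z^*$ be the state displayed by the lexicographically last latch with output $1$. If there is no such latch, let $z^*=z_0$. Put $z^+=\mathrm{next}(z^*)$. If $\ell_{j,t}=0$ and $z^+$ satisfies (1), we request at latch $(j,t)$ the true occurrences of the canonical assignment of $z^+$. Otherwise, we request nothing there. The request bits are shallow functions of the output and read bits.

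**Lemma 4.** *If all latches satisfy (L1) and (L2) for these requests, then $z^*$ is a solution.*

*Proof.* Let $D=(d_1,\dots,d_\mu)_B$. If all outputs are $0$, then $D=0$. Otherwise, the last latch with output $1$ has threshold $D$ and receives no request, so (L1) applies to it. In both cases, $z^*$ is valid and $\mathrm{val}(z^*)\ge D$.

Suppose that $\mathrm{val}(z^+)>D$. Let $j$ be the first position in which these numbers differ, and let $t>d_j$ be the digit of $\mathrm{val}(z^+)$ there. Then $\ell_{j,t}=0$, and $z^+$ satisfies (1) for latch $(j,t)$. This contradicts (L2). Hence $\mathrm{val}(z^+)\le D\le\mathrm{val}(z^*)$. ∎

### 3.3 Minimizing Players of Two Types

Call the types red and blue. An action with $r$ red and $b$ blue mobile players has level $\theta+u(Kr-b)$. Red players prefer high levels and blue players prefer low levels. We fix the large integer $K$ last. For actions with at most one red player, we write $X(t,u)$ for the action with level
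$$t-ub-Ku(1-r).$$

A player is a *signal for a bit $\beta$ with window $I$* if some of its actions, called *homes*, have the following property in every equilibrium.

- If $\beta=0$, it sees at some home a level that it strictly prefers to every number in $I$.
- If $\beta=1$, it strictly prefers every number in $I$ to what it sees at any home.

Its other actions are *targets*. We only attach targets at which it always sees a level in $I$. It is therefore at a target if and only if $\beta=1$. A signal has *strength* $\delta$ if it is red with window $[-\delta,\delta]$, or blue with window $[-K\delta,\delta]$. It then also has every smaller strength. An unused signal gets a private target at which it sees $0$.

**Lemma 5.** *Let $K\ge 4M$. Signals of strength $\delta$ can be transformed as follows.*

1. *A red signal yields $M$ blue signals of strength $\delta/(4M)$ for the same bit.*
2. *One or two blue signals yield a red signal of strength $\delta/8$ for the disjunction of their bits.*
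3. *A red signal yields a red signal of strength $\delta/2$ for the negated bit.*

*Proof.* In each case, one new action is the target of the inputs and the home of the outputs.

For 1, use $X(\delta,\delta/(2M))$. With the red player present, its level lies in $[\delta/2,\delta]$. Otherwise, each blue player sees less than $\delta-K\delta/(2M)\le-K\delta/(4M)$.

For 2, use $X(\delta/6,\delta/3)$. The blue players see levels in $[-K\delta,0]$. The red player sees $\delta/6$ if none of them is present, and at most $-\delta/6$ otherwise.

For 3, use an action with level $-\delta$ for one red player and $\delta$ for two. ∎

So we can evaluate formulas on red signals, losing a factor of at most $32$ in strength per layer of $\vee$ and $\neg$ gates. We can also make $M$ red copies of a signal at a loss of $32M$.

The window of a latch's output will lie entirely below the levels at which the latch must be controlled. The next gadget lifts it. Here the effect of a blue player on its own level is essential.

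**Lemma 6.** *Let $K\ge13$. A red signal $p$ for $\beta$ with window $[-64u,0]$ yields a red signal for $\neg\beta$ of strength $u/2$.*

*Proof.* Add red players $p_1,\dots,p_4$, blue players $b_1,b_2$, and the following actions.

| Action | Level | Available to |
|---|---|---|
| $x_1$ | $-96u+32ur$ | $p,p_1,p_2$ |
| $x_2$ | $-16u$ when occupied | $p_2$ |
| $x_3$ | $X(-40u,16u)$ | $p_1,b_1$ |
| $x_4$ | $X(-4Ku,6u)$ | $p_3,b_1$ |
| $x_5$ | $-u-4ub-4Ku(2-r)$ | $p_2,p_3,b_2$ |
| $x_6$ | $X(u,7u)$ | $p_4,b_2$ |

Player $p$ is at $x_1$ if and only if $\beta=1$. Player $p_1$ sees $-40u$ or $-56u$ at $x_3$. So it is at $x_1$ if and only if another red player is there.

Player $b_1$ sees $-4Ku-6u$ or $-10Ku-6u$ at $x_4$. At $x_3$, it sees $-56u$ if $p_1$ is there and $-56u-16Ku$ otherwise. So $b_1$ is at $x_4$ if and only if $p_1$ is at $x_3$.

Let $\beta=1$. Then $p_1$ is at $x_1$. So is $p_2$, which sees $0$ there and negative levels elsewhere. Player $p_3$ sees $-4Ku$ at $x_4$ and at most $-4Ku-u$ at $x_5$. Thus $x_5$ has no red player.

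Let $\beta=0$. Then $p_2$ prefers $x_2$ to $x_1$. Hence $p_1$ is at $x_3$ and $b_1$ is at $x_4$. Now $p_3$ sees $-4Ku-6u$ at $x_4$ and at least $-4Ku-5u$ at $x_5$, so it is at $x_5$. Player $p_2$ sees at least $-5u$ there. Thus $x_5$ has two red players.

At $x_5$, player $b_2$ therefore sees $-5u-8Ku$ if $\beta=1$ and $-5u$ if $\beta=0$. At $x_6$, it sees $-6u$ or $-6u-7Ku$. So it is at $x_6$ if and only if $\beta=0$. At its home $x_6$, player $p_4$ sees $u$ if $\beta=1$ and $-6u$ if $\beta=0$. ∎

**The Latch.** Let $\varphi$ have $k$ clauses and fewer than $M$ occurrences, where $M\ge8$ and $K>4M$. Choose a *scale* $V$, and put $v=V/(2M)$ and $\eta=V/K$. The latch has the following actions.

| Action | Level |
|---|---|
| $x_a$, for each occurrence $a$ | $4\eta-(4-r)V-b\eta$ |
| $y_i$, for each clause $i$ | $3.5\eta$ if $r=2$, and $\eta-(k+1-i)v-v/(2K)$ if $r=1$ |
| the root | $\eta-(k+1-r)v-bv/K$ |

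Clause $i$ has two red players. Player $f_i$ can use $y_i$ and the actions $x_a$ of its clause. Player $g_i$ can use $y_i$ and the root. The root is also the home of a red player $o$. We set $\ell=1$ if and only if all $g_i$ are at the root.

Each $x_a$ is available to three red *clients*, of ranks $1$, $2$ and $3$. Label the conflicting pairs of each internal variable with distinct numbers from $\{2,3\}$. The two occurrences of a pair with label $e$ share their client of rank $e$. No other client is shared. Each client of rank $e$ also has its own *rest action*, where it sees $3.5\eta-(4-e)V$ when alone. We call $x_a$ *full* if it has four red players.

The latch is connected to the rest of the game as follows.

- *External values.* For an external occurrence, the client of rank $1$ is a signal of strength $4V$ for the truth of the literal. Its targets are $x_a$ and its rest action.
- *Requests.* Each occurrence $a$ has two blue signals of strength $4\eta$ for the bit "$a$ is not requested". The *blocker* has target $x_a$. The *alarm* has targets $x_a$ and the root.
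- *Reading.* Each internal occurrence $a$ has a *reader*, which is a red signal for $\ell$ of strength $2\delta$, where $\delta\le V$. The reader can also use the rest action of the client of rank $1$. With both players present, this action has level $2\delta$. We set $\rho_a=1$ if and only if $\ell=1$ and this client is not at its rest action.

All levels of $x_a$ lie in $[-4V,4\eta]$, and all levels of the root lie in $[-V/2,\eta]$. So the targets above respect the windows. A full $x_a$ has level at least $2\eta$. Otherwise, its level is below $-V/2$.

If $\ell=1$, player $o$ sees at least $\eta-Mv/K>0$ at the root. If $\ell=0$, it sees at most $\eta-v<-v/2$. So $o$ is a signal for $\neg\ell$ with window $[-v/2,0]$. Lemma 6 turns it into a signal for $\ell$ of strength $V/(512M)$.

If $\ell=0$, a reader prefers its original home to the rest action. At the rest action, it sees $2\delta$ if the client is there and less than $-\delta$ otherwise. With the rest action as a second home, the reader is thus a signal for $\rho_a$ of strength $\delta$.

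**Lemma 7.** *This construction satisfies (L1) and (L2).*

*Proof.* Three facts hold in every equilibrium.

(a) *If $f_i$ is at $x_a$, then $x_a$ is full.* This is because $f_i$ sees at least $-V/2$ at $y_i$.

(b) *If $g_i$ is at the root, then $f_i$ is not at $y_i$.* Otherwise, $g_i$ would see $3.5\eta>\eta$ at $y_i$.

(c) *If $a$ is not requested and $x_a$ is not full, then $x_a$ has no red player.* By (a), only clients can be there. Let $e$ be their largest rank. The blocker is present, so the level is at most $3\eta-(4-e)V$. The client of rank $e$ then prefers its rest action.

For (L1), let $\ell=1$ and let nothing be requested. By (a) and (b), every clause has a full occurrence. By (c), an internal occurrence $a$ is full if and only if $\rho_a=1$. Conflicting occurrences share a client, so they are not both full. Every full internal occurrence is therefore true in the displayed assignment. A full external occurrence is true because its client of rank $1$ is at a target. This proves (L1).

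For (L2), let the true occurrences of a satisfying assignment be requested, and suppose that $\ell=0$. Then $o$ is not at the root, and no reader is at a rest action.

Suppose first that some unrequested $x_a$ is full. Its alarm is then at the root. If $g_i$ is the player of largest index at the root, it sees at most $\eta-(k+1-i)v-v/K$ there and prefers $y_i$. Hence every $g_i$ is at $y_i$. But then the player $f_i$ at $x_a$ sees at most $3\eta$ there and $3.5\eta$ at $y_i$, a contradiction.

By (c), no unrequested $x_a$ has a red player. The alarms of these occurrences therefore prefer $x_a$ to the root. Consequently, the root and all requested $x_a$ are free of blue players.

Let $a$ be requested, and suppose that a client is missing from $x_a$. Take one of least rank $e$. It is not at a conflicting occurrence, since those are unrequested. If it is a signal, it is not at home, since the literal is true. So it is alone at its rest action. It sees at least $4\eta-(4-e)V$ at $x_a$, a contradiction.

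Each $f_i$ thus sees $4\eta$ at a requested occurrence and is not at $y_i$. Take the least $i$ for which $g_i$ is not at the root. This player is alone at $y_i$, and it sees at least $\eta-(k+1-i)v$ at the root. This contradiction proves (L2). ∎

*Proof of Theorem 1 for minimizing games.* Write the negated request bits as formulas over $\vee$ and $\neg$ of depth $\Delta=O(\log s)$. Let $M=s^{O(1)}$ be a power of two, at least $8$, that exceeds the number of occurrences in each $\varphi_{j,t}$ and the number of uses of each bit. Give the latches of stage $j$ the scale $V_j$, where
$$V_1=1,\qquad V_{j+1}=\frac{V_j}{2^{17}M^2},\qquad \delta=V_{\mu+1},\qquad \delta'=\frac{\delta}{32^{\Delta+2}M},\qquad K=\frac4{\delta'}.$$

After copying and, where needed, negation, an output of stage $j$ has strength $V_j/(2^{15}M^2)=4V_{j+1}$. This suffices for the external literals of all later stages and for the readers. Next, we copy the read signals, evaluate the request formulas, and turn each result into two blue signals. These have strength at least $\delta'\ge 4V_j/K$, as blockers and alarms require.

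By Lemmas 3, 4 and 7, every equilibrium yields a solution. The output and read bits that determine it can be read off the profile.

There are $s^{O(1)}$ mobile players and actions, and no player has more than four actions. Since $M\le B^{O(1)}$, we have $K\le (sB^\mu)^{O(1)}\le(sW)^{O(1)}$. All parameters are dyadic rationals whose numerators and denominators are at most $K^{O(1)}$. Lemma 2 now gives $n\le (sW)^{O(1)}$. ∎

### 3.4 Maximizing Players of Ten Types

Mobile players now have types $1,\dots,9$. They maximize their negated level, which we call their *payoff*, and "sees" now refers to it. The payoff at $x$ is a constant that we may choose for each type, plus $u_x$ for each mobile player of another type, minus $Ku_x$ for each other mobile player of the same type. We call $u_x$ the *step* of $x$.

Players who can use a common action will have different types, except for designated pairs of *twins*. Signals are defined like red signals above. We write $\omega$ for the number of other mobile players at an action.

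**Junctions.** A *junction* is an action of step $u$ with $d\in\{1,2\}$ input players, who see $u(\omega-3/2)$ there. It is the home of two new players. Player $p_1$ sees $u(\omega-1/2)$, and $p_2$ sees $u(\omega-d-1/2)$. At their targets, they see payoffs in $[-u/4,u/4]$.

Player $p_2$ is at home if and only if $p_1$ and all inputs are there. It follows that $p_1$ is at home if and only if some input is there. So $p_1$ and $p_2$ are signals of strength $u/4$ for "no input is present" and "not all inputs are present".

If the inputs are signals of strength $\delta$, we take $u=\delta/2$. This gives NOR and NAND gates for $d=2$, and two negated copies for $d=1$. Making $s^{O(1)}$ copies or evaluating a shallow function thus divides the strength by $s^{O(1)}$.

**Switches.** Let the inputs of a junction be a signal for a bit $\gamma$ and an arbitrary player $z$. If $\gamma=1$, then the signal and $p_1$ are present, so $z$ sees at least $u/2$. If $\gamma=0$, then only $p_1$ can be present besides $z$, so $z$ sees at most $-u/2$. In both cases, the absolute value is at most $3u/2$.

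We call this junction a *switch* for $z$. Whether $z$ is at its switch is determined by $\gamma$ and the two outputs. With a second copy of $\gamma$, this bit is therefore available as a signal of strength $\Omega(u)$.

**Ladders.** A *ladder* is an action of step $U$ with an ordered list $z_1,z_2,\dots$ of its players. In an *upright* ladder, a player is *on* if it is present. In an *inverted* ladder, it is on if it is absent. The *pull* on $z_e$ is
$$U\cdot(\text{number of other players of the ladder that are on}-e+1).$$
Its payoff there is the pull if the ladder is upright, and the negated pull if it is inverted. Both have the permitted form, a constant plus $U\omega$.

Each ladder player will have exactly one action that is not a ladder. It belongs either to one inverted ladder or to upright ladders only. Its *push* is the payoff it sees at the non-ladder action in the first case, and the negated payoff in the second. In an equilibrium, pull plus push is nonnegative if the player is on in that ladder. It is nonpositive if the player is off in all its ladders.

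Suppose that all pushes, except possibly that of $z_1$, are smaller than $U$. Then *the players that are on form a prefix of the list*. Otherwise, the last of them would have pull at most $-U$.

**The Latch.** Arrange the clauses as the leaves of a complete binary tree, which has even height. Every node $w$ other than the root has twins $f_w$ and $g_w$. Given a scale $V$, ladders at height $i$ have step $U_i=V/16^i$. They are upright if and only if $i$ is even.

- Each occurrence $a$ in clause $w$ has a ladder at height $0$. Its list consists of a *writer*, then one *client* for each conflicting occurrence, then $f_w$, then a player $\alpha_a$, and, if $a$ is internal, a *reader*. Conflicting occurrences share the corresponding client. We set $\rho_a=1$ if and only if the reader is on.
- An inner node $w$ with children $w',w''$ has a ladder with list $(\beta_{w'},g_{w'},\beta_{w''},g_{w''},f_w,\alpha_w)$.
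- At the root, the last two players are replaced by a single player $o$, whose payoff is its pull plus half a step. We set $\ell=1$ if and only if the first four players are on. So $o$ is a signal for $\neg\ell$ whose strength is a quarter of the step.

For a leaf $w$, we say that $f_w$ is on if it is on in some ladder. We say that $\alpha_w$ is on if some $\alpha_a$ of that clause is on.

The writer of an external occurrence is a signal of strength $5V$ for its literal. All other writers, and all readers, clients, $\alpha$-players and $\beta$-players, have switches. Their pushes are nonzero and smaller in absolute value than every ladder step. The signs are set as follows.

- An internal writer has positive push if and only if its occurrence is requested.
- A reader has positive push if and only if $\ell=1$.
- Clients, $\alpha$-players and $\beta$-players have positive push if and only if $\pi=1$. Here $\pi=1$ means that $\ell=1$, or that the internal writers that are on are exactly the requested ones.

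The non-ladder action of the twins $f_w,g_w$ is a common *valve*. If $w$ has height $i$, put $C=U_i/2$ and give the valve the step $u=C/K$, where $K\ge10$. The valve is also the target of a *control* signal of strength $V/K$, which sees $u\omega\in[0,2u]$ there. Let $\chi\in\{0,1\}$ indicate its presence.

If $i$ is even, put $\sigma_w=u(\chi-1/2)$ and let each twin see $\sigma_w-C\,[\text{other twin present}]$. Here $f_w$ is at the valve when it is off, and $g_w$ when it is on. If $i$ is odd, these roles are reversed. We then put $\sigma_w=-u(\chi-1/2)$ and let each twin see $-\sigma_w+C-C\,[\text{other twin present}]$. In both cases,
$$\mathrm{push}(f_w)=C\,[g_w\text{ on}]-\sigma_w,\qquad \mathrm{push}(g_w)=\sigma_w-C\,[f_w\text{ off}]. \tag{2}$$
We choose the bit of the control signal so that
$$\sigma_w>0\iff \alpha_w\text{ is on or }\beta_w\text{ is off}. \tag{3}$$

**Lemma 8.** *This construction satisfies (L1) and (L2).*

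*Proof.* We have $|\sigma_w|=U_i/(4K)$. By (2), the push of $f_w$ is below $U_i$, and that of $g_w$ is below $U_{i+1}$. Hence all ladders have the prefix property. This includes the root, since $o$ is on only if all its predecessors are.

If $f_w$ is off, then pull plus push of $g_w$ is at most $4U_{i+1}+|\sigma_w|-C<0$. So $g_w$ is on only if $f_w$ is on.

For (L1), let $\ell=1$, so that $\pi=1$. Descending from the root, we find that all $g_w$ and $f_w$ are on. In each clause, some ladder thus has $f_w$ and all its predecessors on. The remaining players of that ladder have positive push, so they are on as well. Call a ladder full if all its players are on. By the prefix property, an internal occurrence $a$ is full if and only if $\rho_a=1$. Conflicting occurrences are not both full, and full external occurrences are true. This proves (L1).

For (L2), let the true occurrences of a satisfying assignment be requested, and suppose that $\ell=0$. Then $o$ and all readers are off.

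*Case $\pi=0$.* Every $\alpha$-player has nonpositive pull and negative push, so it is off. We descend from the root. Consider an inner ladder whose player $f_w$, or $o$, is off. If anybody there is on, the last such player has pull $0$. It is not a $\beta$-player, whose push is negative. It is not a player $g_{w'}$ either, since then $\beta_{w'}$ is on, and (2) and (3) give $g_{w'}$ a negative push. So everybody in this ladder is off.

For each child $w'$, we then have $\sigma_{w'}>0$. So $f_{w'}$ has negative push and nonpositive pull, and it is off. The descent thus reaches the leaves. There, the last player that is on cannot be a client, as clients have negative push. Each internal writer therefore has pull $0$ and is on exactly if requested. This means that $\pi=1$, a contradiction.

*Case $\pi=1$.* Exactly the requested writers are on, so the ladders of unrequested occurrences are empty. We show by induction on the height of $w$ that *$g_w$ is on whenever all its predecessors are*. Suppose that they are on and that $g_w$ is off. In particular, $\beta_w$ is on.

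All predecessors of $f_w$ are on in one of its ladders. For an inner node, the first one that is off could be neither a $\beta$-player, whose push is positive, nor a $g$-player, by induction. For a leaf, take a requested occurrence. The first missing client would be at its switch, since its other ladder is empty. But it has nonnegative pull and positive push.

If $f_w$ were off, then $\alpha_w$ would be off. By (2) and (3), $f_w$ would have positive push, which is impossible. So $f_w$ is on, and hence so is the $\alpha$-player following it. Now $\sigma_w>0$, and $g_w$ has positive push and nonnegative pull. This contradiction completes the induction.

At the root, the first four players are consequently on, one after the other. This contradicts $\ell=0$. ∎

*Proof of Theorem 1 for maximizing games.* The trees have height $O(\log s)$. A latch of scale $V_j$ therefore provides all required copies of $\ell$ and $\neg\ell$ with strength $V_j/s^{O(1)}$. Put $V_1=1$ and $V_{j+1}=V_j/R$. Here $R=s^{O(1)}$ is a power of two, large enough that these copies have strength $5V_{j+1}$ and that all ladder steps of stage $j$ exceed $V_{j+1}$.

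Starting from output signals of strength $V_{\mu+1}$, we build six layers in this order: the switches of the readers, the request bits, the switches of the writers, the bits $\pi$, the remaining switches, and the controls of the valves. Each layer uses only signals that are already available and divides the strength by $s^{O(1)}$. Finally, let $K\ge10$ be the least power of two for which the controls have strength $1/K$. As before, $K\le(sW)^{O(1)}$, and all parameters are dyadic with numerators and denominators at most $K^{O(1)}$.

It remains to assign the types. Treat each pair of twins as one vertex and every other mobile player as a vertex of its own. Join two vertices if they share an action. We color greedily in three rounds.

1. We color the twin pairs. Each is adjacent to at most four other pairs.
2. We color the clients. Each is adjacent to at most four pairs or clients.
3. We color all other players. Each has two actions: a junction, with at most four players, and an action with at most six. So it has at most eight neighbors.

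Nine types therefore suffice, and the tenth is used for fixed players only. No player has more than four actions. Lemmas 2, 3, 4 and 8 complete the proof. ∎

## 4 Applications

Throughout this section, $\mathcal G$ is either the class of minimizing games with two types or the class of maximizing games with ten types.

### 4.1 Compactly Encoded Games

Let $L$ denote the length of the compact encoding.

**Corollary 9.** *Finding a PNE of a compactly encoded game in $\mathcal G$ is PLS-complete. Moreover, the following statements are equivalent.*

1. *For every $\varepsilon>0$, such a PNE can be found in time $n^{\varepsilon}L^{O(1)}$.*
2. *For every $\varepsilon>0$, local search instances can be solved in time $W^{\varepsilon}s^{O(1)}$.*

*Proof.* Theorem 1 gives PLS-hardness and shows that 1 implies 2. For the remaining claims, we reduce in the opposite direction, using the potential of [1].

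Let $\Phi_0$ be the potential of the fixed players alone. Inserting the mobile players one by one writes $\Phi-\Phi_0\in[0,n\ln n]$ as a sum of at most $L$ logarithms of rationals. In time $L^{O(1)}$, we can therefore compute an integer within distance $1$ of $8n^2(\Phi-\Phi_0)$.

Type-balances are ratios of positive integers that are at most $n$. An improving move thus changes $\Phi$ by at least $\ln(1+1/n^2)\ge1/(2n^2)$, and it changes our integer strictly in the same direction. Let $F$ be this integer, negated for minimizing games and shifted to be nonnegative. Let $S$ perform an improving move if one exists. The solutions of this instance are the PNEs, and $s=L^{O(1)}$ and $W=n^{O(1)}$. ∎

### 4.2 Explicitly Encoded Games

If all players are listed, a PNE can be found in polynomial time [1]. Since our reduction preserves the range up to a polynomial, it also gives a lower bound in this setting.

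**Corollary 10.** *Finding a PNE of an explicitly encoded game in $\mathcal G$ is P-complete under NC reductions. It therefore has no NC algorithm unless $\mathrm{NC}=\mathrm P$.*

*Proof.* Evaluating a circuit with $s$ topologically ordered gates and fixed inputs is P-complete [12]. Define a shallow instance whose states consist of a counter $c\le s$ and one bit per gate. A state is valid if its first $c$ bits are correct, and its value is $c$. The function $\mathrm{next}$ evaluates one more gate if $c<s$ and does nothing otherwise. The all-zero state is valid, and the only solution is the complete evaluation.

Apply the construction of Section 3 to this shallow instance. Now $\mu=O(1)$ and all numbers are at most $s^{O(1)}$, so the fixed players can be listed. The formulas consist of standard comparison, increment and selection formulas, and the gadgets replace their gates and clauses locally. The numbers in Lemma 2 can be found by testing all candidates in parallel. These steps, and the decoding of $z^*$, are in NC.

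Each round of the coloring in Section 3.4 can be carried out in nine phases. In phase $t$, we give type $t$ to a maximal independent set among the round's uncolored vertices that have no neighbor of type $t$. Maximal independent sets can be computed in NC [13]. ∎

### 4.3 Resource Selection with Homophilic Agents

Minimizing games with two types are the impact-aware games of Gadea Harder et al. [6] with $\tau=1$. In their impact-blind variant, a player compares its current share with the share at another action before joining it. Their greedy algorithm for that variant uses the fixed players only through their numbers. It therefore runs in polynomial time on the compact encoding as well.

Corollary 9 separates the two variants, unless all of PLS can be solved in polynomial time. On the same inputs, equilibria are easy to find if players ignore their own impact, and PLS-complete to find if they account for it.

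## 5 Conclusion

The entropy potential turns a type-composition game into a local search problem whose range is polynomial in $n$. We have proved the converse for two homophilic types and for ten diversity-seeking types. Up to polynomial overhead, these games are as general as local search itself.

Our lower bounds concern exact equilibria. With $k$ mobile players and $0<\varepsilon\le1$, moves that improve the type-balance by a factor of $1+\varepsilon$ stop after $O(k\log n/\varepsilon)$ steps, because $\Phi$ varies by at most $k\ln n$. The complexity of exact equilibria in the compact encoding remains open for fewer than ten diversity-seeking types, in particular for the Bakers and Millers Game with two-sided restrictions. Our reduction also does not cover homophilic players with a fixed threshold $\tau<1$, since its blue players have shares close to $1$.

## References

[1] M. Alimi, M. de la Haye, P. Lenzner, Š. Schierreich, A. Skopalik, and M. Wunderlich. An Entropy Potential for Type-Composition Games. arXiv:2606.14428, 2026.

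[2] M. Alimi, M. de la Haye, P. Lenzner, Š. Schierreich, A. Skopalik, and M. Wunderlich. Bakers and Millers with Participation Costs. arXiv:2612.15868, 2026.

[3] H. Ackermann, H. Röglin, and B. Vöcking. On the Impact of Combinatorial Structure on Congestion Games. *Journal of the ACM* 55(6), 2008.

[4] A. Agarwal, E. Elkind, J. Gan, A. Igarashi, W. Suksompong, and A. A. Voudouris. Schelling Games on Graphs. *Artificial Intelligence* 301, 2021.

[5] A. Fabrikant, C. Papadimitriou, and K. Talwar. The Complexity of Pure Nash Equilibria. In *Proc. STOC*, 2004.

[6] J. Gadea Harder, S. Krogmann, P. Lenzner, and A. Skopalik. Strategic Resource Selection with Homophilic Agents. In *Proc. IJCAI*, 2023.

[7] M. Gairing and R. Savani. Computing Stable Outcomes in Symmetric Additively Separable Hedonic Games. *Mathematics of Operations Research* 44(3), 2019.

[8] S. Ieong, R. McGrew, E. Nudelman, Y. Shoham, and Q. Sun. Fast and Compact: A Simple Class of Congestion Games. In *Proc. AAAI*, 2005.

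[9] D. S. Johnson, C. H. Papadimitriou, and M. Yannakakis. How Easy Is Local Search? *Journal of Computer and System Sciences* 37(1), 1988.

[10] M. W. Krentel. On Finding and Verifying Locally Optimal Solutions. *SIAM Journal on Computing* 19(4), 1990.

[11] S. Krogmann, P. Lenzner, and A. Skopalik. The Bakers and Millers Game with Restricted Locations. In *Proc. AAMAS*, 2025.

[12] R. E. Ladner. The Circuit Value Problem Is Log Space Complete for P. *SIGACT News* 7(1), 1975.

[13] M. Luby. A Simple Parallel Algorithm for the Maximal Independent Set Problem. *SIAM Journal on Computing* 15(4), 1986.

[14] A. A. Schäffer and M. Yannakakis. Simple Local Search Problems That Are Hard to Solve. *SIAM Journal on Computing* 20(1), 1991.

[15] A. Skopalik and B. Vöcking. Inapproximability of Pure Nash Equilibria. In *Proc. STOC*, 2008.

[16] C. A. Tovey. A Simplified NP-Complete Satisfiability Problem. *Discrete Applied Mathematics* 8(1), 1984.

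[17] G. S. Tseitin. On the Complexity of Derivation in Propositional Calculus. In *Studies in Constructive Mathematics and Mathematical Logic, Part II*, 1968.

[18] On the Complexity of Low-Depth Total Search Problems. arXiv:2612.13413, 2026.
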